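\documentclass[onefignum,onetabnum]{siamart171218}
\usepackage{amsfonts}
\newsiamremark{remark}{Remark}

\title{The optimal order of scalar-accelerated Hyperpower methods in terms of eigenvalue decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cordero and Torregrosa have proposed scalar accelerators as a way of raising the order of the Hyperpower method without further matrix products. We determine how far this idea can go for the iterations $X_{k+1}=X_kq_k(I-AX_k)$, $\deg q_k<d$, in exact arithmetic and with arbitrary coefficients. If the initial residual is a normal operator of norm less than one, and its spectrum is an infinite sequence converging with order $\beta$, then the best attainable R-order is exactly $\max_{0\le m<d}(d-m)\beta^m$. For such residuals, the order cannot be raised when the eigenvalues decay algebraically or exponentially. With four products ($d=5$, not counting the cost of the scalars), order six is attainable if and only if $\beta\ge\sqrt2$. The main tool is a Remez-type inequality for compositions of polynomials on lacunary sets. It also yields an $n\times n$ matrix on which accelerators save only a bounded number of iterations, independent of $n$, before step $\lceil (n-1)/(d-1)\rceil$, when they can produce the exact inverse. Finally, we show that the saving is bounded for the Gaussian blur operator of image restoration.
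\end{abstract}

\section{Introduction}

Iterations made only of products and linear combinations are a convenient way of inverting a large matrix $A$ on parallel hardware. Writing $R_k=I-AX_k$ for the residual, the classical example is the Hyperpower method of order $d\ge2$,
\begin{equation}\label{eq_HP}
X_{k+1}=X_k(I+R_k+\dots+R_k^{d-1}),\qquad R_{k+1}=R_k^d,
\end{equation}
which for $d=2$ is the Newton--Schulz iteration \cite{Schulz}. Much work has gone into evaluating it cheaply. Order five takes four products, order nine takes five \cite{PP}, and a six-product scheme of order fifteen has been found numerically \cite{Sao}. General polynomials with constant coefficients are studied in \cite{Petkovic}.

A second line of work lets the coefficients vary. Pan and Schreiber \cite{PS} obtain them from spectral bounds, while the methods of \cite{KKRP,PRISM} fit them to the current residual. Recently, Cordero and Torregrosa \cite{CT} used a variable coefficient with the aim of increasing the \emph{order}. Their four-product method CTM is
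\begin{equation}\label{eq_CTM}
Y_k=X_k(2I-AX_k),\qquad X_{k+1}=Y_k\big((2+\nu_k)I-(1+\nu_k)AY_k\big),
\end{equation}
with the scalar accelerator $\nu_k=\|R_k^2\|^2/\|R_k\|^2$, in any submultiplicative norm. Theorem~2.1 of \cite{CT} states that its order is six. However, the last step of that proof replaces a fixed tolerance by one that depends on $k$, so the argument establishes only order four. This leaves the question of when scalar accelerators can raise the order, and by how much.

We study this question for all accelerators at once. A \emph{scheme of degree $d$} is any iteration
\begin{equation}\label{eq_scheme}
X_{k+1}=X_kq_k(R_k),\qquad \deg q_k\le d-1,
\end{equation}
whose complex coefficients may depend in any way on $k$, $A$ and $X_0$. Its residuals satisfy
\begin{equation}\label{eq_res}
R_{k+1}=p_k(R_k),\qquad p_k(x)=1-(1-x)q_k(x),
\end{equation}
and $p_k$ can be any polynomial of degree at most $d$ with $p_k(1)=1$. For CTM, $p_k(x)=x^2((1+\nu_k)x^2-\nu_k)$.

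For a fixed matrix, such coefficients can annihilate the eigenvalues one after another, and the iteration terminates. We therefore prove bounds at each step, valid in every dimension, and discuss asymptotic orders for operators with infinite spectrum, such as those of integral equations of the second kind.

Our main result (Theorem~\ref{thm_order}) concerns a normal $R_0$ with $\|R_0\|<1$, whose spectrum is a sequence $x_j$ together with its limit $z$, where $\ln|x_{j+1}-z|/\ln|x_j-z|\to\beta$. The best R-order of a scheme of degree $d$ is then
\begin{equation}\label{eq_pi}
\pi_d(\beta)=\max_{m=0,\dots,d-1}(d-m)\beta^m .
\end{equation}
Hence accelerators raise the order precisely when $\beta>d/(d-1)$, which requires doubly exponential decay. This follows from a two-sided estimate (Theorem~\ref{thm_step}) for small normal residuals with lacunary spectrum. After $k$ optimal steps, the $d^k$-th root of the residual norm equals an explicit weighted geometric mean of the eigenvalues, up to a factor between $1/5$ and $3$.

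The lower bounds known to us use only the degree $d^k$ of $R_k$ as a polynomial in $R_0$. They come from the inequalities of Chebyshev and Bernstein--Walsh \cite{Nevanlinna}, or from Remez inequalities for discrete sets \cite{Yomdin}. Such bounds say nothing about an $n\times n$ matrix once $d^k\ge n$, whereas Corollary~\ref{cor_matrix} holds up to $k\approx n/(d-1)$. Nor can they give \eqref{eq_pi}. For $x_j=2^{-j}$, a polynomial of degree $D$ vanishing at $x_1,\dots,x_D$ leaves a residual of size $O(2^{-D^2/2})$, so the degree alone would permit order $d^2$.

Placing zeros at outlying eigenvalues is the familiar source of the superlinear convergence of Krylov methods \cite{Winther,Nevanlinna}, and our constructions borrow that idea. The new point is a sharp account of what these zeros cost inside a composition. Its proof uses the Newton-polygon device of comparing a polynomial with a piecewise monomial. Compositions and weighted logarithmic series also occur in the potential theory of generalized Julia sets \cite{Goncharov,Alpan}. There the set is built from given polynomials, while here the set is given and the polynomials are optimized.

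Section~\ref{sec:main} contains the residual bounds and the optimal order. Section~\ref{sec:eff} translates them into product counts and treats the family \eqref{eq_CTM}. Errors in the accelerators are considered in Section~\ref{sec:stab}. Section~\ref{sec:ex} gives a matrix example and an application to image restoration, and Section~\ref{sec:concl} draws the conclusions.

\section{Main results}\label{sec:main}

From now on, $A$ is a bounded invertible operator on a complex Hilbert space, possibly $\mathbb C^n$, and $\|\cdot\|$ is the spectral norm. We write $\sigma(\cdot)$ for the spectrum and $\rho(\cdot)$ for the spectral radius. Lower bounds are proved for $\rho(R_k)$, so they also hold in the Frobenius norm. The \emph{order} of a convergent scheme is its R-order,
\[
\liminf_{k\to\infty}\big(\ln(1/\|R_k\|)\big)^{1/k}.
\]
An estimate $\|R_{k+1}\|\le C\|R_k\|^p$ implies order at least $p$. Our upper bounds on the order hold for the limit superior as well.

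We first introduce the weights. Given integers $0\le b_i<d_i$, $i=1,\dots,k$, let $D=\prod_i d_i$, $N=1+\sum_i b_i$ and
\begin{equation}\label{eq_Delta}
\Delta(s)=\max\Big\{\prod_{i=1}^k(d_i-m_i):\ m_i\in\{0,\dots,b_i\},\ \sum_{i=1}^k m_i\ge s\Big\},
\end{equation}
with $\Delta(s)=0$ for $s\ge N$. The numbers $w_j=\Delta(j-1)-\Delta(j)$, $1\le j\le N$, are nonnegative and add up to $D$. Let $r\ge t_1\ge\dots\ge t_N>0$ and $\chi(t)=\#\{j:t_j>t\}$. The weights of the points $t_j\le t$ add up to $\Delta(\chi(t))$. Thus, for any step function $h$,
\begin{equation}\label{eq_Abel}
\sum_{j=1}^N w_j\int_{t_j}^r h(t)\frac{dt}{t}=\int_0^r\Delta(\chi(t))\,h(t)\frac{dt}{t}.
\end{equation}
For a polynomial $f$, we write $\|f\|_r=\max_{|y|\le r}|f(y)|$.

\begin{lemma}\label{lem_remez}
Let $f=f_k\circ\dots\circ f_1$, where $f_i$ is a complex polynomial of degree at most $d_i$ that is divisible by $y^{d_i-b_i}$. Let $y_1,\dots,y_N$ be nonzero complex numbers with $|y_1|\le r$ and $|y_{j+1}|\le|y_j|/50$. Then
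\begin{equation}\label{eq_remez}
\max_j|f(y_j)|\ \ge\ 5^{1-D}e^{-\Phi}\,\|f\|_r,\qquad \Phi=\sum_{j=1}^N w_j\ln\frac r{|y_j|}.
\end{equation}
\end{lemma}

\begin{proof}
We weaken the lacunarity condition so that it survives the application of a polynomial. For a finite set $J$ of positive integers, put
\[
\omega_J(j)=\prod_{1\le i<j,\ i\notin J}(1+2^{i-j})<3 .
\]
A family $(y_j)_{j\in J}$ of nonzero numbers is called a \emph{comb} if
\begin{equation}\label{eq_comb}
|y_l|\le\omega_J(j)\,50^{j-l}\,|y_j|\qquad\text{for all } j<l \text{ in } J.
\end{equation}
The given points form a comb, and any initial segment of a comb is a comb. We prove \eqref{eq_remez} by induction on $k$, for every comb of $N$ points in $|y|\le r$, giving the weight $w_s$ to its $s$-th point. For $k=0$, $f$ is the identity, $D=N=1$, and equality holds.

Let $k\ge1$, $d=d_1$, $b=b_1$ and $f=g\circ f_1$. Denote by $D'$, $N'$, $\Delta'$, $w'_s$ the quantities attached to $g=f_k\circ\dots\circ f_2$. Both sides of \eqref{eq_remez} are continuous in the coefficients of $f_1$, so we may assume that
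\[
f_1(y)=c\,y^{d-b}(y-u_1)\cdots(y-u_b),\qquad c\,u_1\cdots u_b\ne0 .
\]

\emph{Step 1: each zero removes at most one point.} Take $u=u_1,\dots,u_b$ in turn. Each removes from $J$ the smallest remaining label $i$ with $|y_i|\le3|u|$, if there is one. Let $J'$ be the set of surviving labels, so that $|J'|\ge N-b=N'$. For each $j\in J'$ and each of these zeros $u$, one of the following holds:
\begin{itemize}
\item[(A)] $|y_j|>3|u|$.
\item[(B)] $|y_j|\le3|u|$. Then $u$ removed a label $i<j$, and \eqref{eq_comb} gives
\[
|y_j|\le\xi|u|,\qquad \xi=9\cdot50^{i-j}<1/5 .
\]
\end{itemize}

\emph{Step 2: the images of the survivors form a comb.} By (A) and (B), these images are nonzero. Let $j<l$ be in $J'$. If (A) holds for $j$ and $u$, then
\[
|y_l-u|\le\left(\tfrac3{50}+\tfrac13\right)|y_j|<\tfrac23|y_j|<|y_j-u| .
\]
If (B) holds, then
\[
\frac{|y_l-u|}{|y_j-u|}\le\frac{1+\xi}{1-\xi}\le1+\frac52\,\xi\le1+2^{i-j}.
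\]
Different zeros remove different labels, and $d-b\ge1$. Therefore
\[
\frac{|f_1(y_l)|}{|f_1(y_j)|}\le\frac{|y_l|}{|y_j|}\prod_{i\in J\setminus J',\ i<j}(1+2^{i-j})\le\omega_{J'}(j)\,50^{j-l}.
\]

\emph{Step 3: size of the images.} Define
\[
\psi(t)=|c|\,t^{d-b}\prod_{\ell=1}^b\max\{t,3|u_\ell|\},\qquad r'=(4/3)^b\,\psi(r).
\]
For $|y|\le r$ we have $|y-u|\le\frac43\max\{r,3|u|\}$. Hence $\|f_1\|_r\le r'$ and $\|f\|_r\le\|g\|_{r'}$. For $j\in J'$, both (A) and (B) give $|y_j-u|\ge\frac4{15}\max\{|y_j|,3|u|\}$. With $m(t)=\#\{\ell:3|u_\ell|>t\}$, it follows that
\begin{equation}\label{eq_size}
\ln\frac{r'}{|f_1(y_j)|}\le b\ln5+\ln\frac{\psi(r)}{\psi(|y_j|)}=b\ln5+\int_{|y_j|}^r(d-m(t))\frac{dt}t .
\end{equation}

\emph{Step 4: counting.} Let $j_1<\dots<j_{N'}$ be the first $N'$ labels of $J'$. By Step 2 and the induction hypothesis,
\begin{equation}\label{eq_ind}
\max_j|f(y_j)|\ge5^{1-D'}e^{-\Phi'}\|g\|_{r'},\qquad\Phi'=\sum_{s=1}^{N'}w'_s\ln\frac{r'}{|f_1(y_{j_s})|}.
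\end{equation}
Put $\chi(t)=\#\{j\in J:|y_j|>t\}$ and $\chi'(t)=\#\{s:|y_{j_s}|>t\}$. From \eqref{eq_size} and \eqref{eq_Abel},
\[
\Phi'\le bD'\ln5+\int_0^r\Delta'(\chi'(t))\,(d-m(t))\frac{dt}t .
\]
If $\chi'(t)=N'$, the integrand vanishes. Otherwise, every survivor of modulus greater than $t$ is counted by $\chi'(t)$, and every removed point of modulus greater than $t$ was removed by a zero counted by $m(t)$. Thus $\chi(t)\le\chi'(t)+m(t)$, and \eqref{eq_Delta} gives
\[
\Delta'(\chi'(t))\,(d-m(t))\le\Delta(\chi(t)).
\]
By \eqref{eq_Abel} again, $\Phi'\le bD'\ln5+\Phi$. Since $(b+1)D'\le D$, inequality \eqref{eq_ind} implies \eqref{eq_remez}.
\end{proof}

For a point $z\ne1$ and points $x_j$, we use the normalized coordinates
\[
y_j=\frac{x_j-z}{1-z}.
\]
When $z=0$, these are the points $x_j$ themselves. The next lemma constructs schemes that annihilate prescribed eigenvalues at prescribed steps. It allows $y_j=0$, so it covers finite spectra.

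\begin{lemma}\label{lem_constr}
Let $R_0$ be normal, with $\sigma(R_0)\subset\{z,x_1,x_2,\dots\}$, and suppose that the numbers $t_j=3|y_j|$ satisfy $1\ge t_1\ge t_2\ge\cdots$. Let $S_1,S_2,\dots$ be sets of at most $d-1$ indices each, and put $m_i(t)=\#\{l\in S_i:t_l>t\}$. There is a scheme of degree $d$ such that, whenever $S_1\cup\dots\cup S_k=\{1,\dots,L\}$,
\begin{equation}\label{eq_constr}
\|R_k\|\le\exp\Big(-\int_{t_{L+1}}^1\prod_{i=1}^k(d-m_i(t))\,\frac{dt}t\Big).
\end{equation}
\end{lemma}

\begin{proof}
Starting from $y_j^{(0)}=y_j$ and $g_0(t)=t$, define
\begin{eqnarray*}
f_i(y)&=&y^{d-|S_i|}\prod_{l\in S_i}\frac{y-y_l^{(i-1)}}{1-y_l^{(i-1)}},\qquad y_j^{(i)}=f_i\big(y_j^{(i-1)}\big),\\
g_i(t)&=&g_{i-1}(t)^{d-|S_i|}\prod_{l\in S_i}g_{i-1}(\max\{t,t_l\}).
\end{eqnarray*}
Each $g_i$ increases from $0$ to $1$ on $[0,1]$. For $|u|\le1/3$ we have
\[
\frac{|y-u|}{|1-u|}\le\max\{3|y|,3|u|\}.
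\]
Induction on $i$ gives $3|y_j^{(i)}|\le g_i(t_j)\le1$, so the $f_i$ are well defined. Moreover, $t\,g_k'(t)/g_k(t)=\prod_{i\le k}(d-m_i(t))$ except at finitely many points. Hence $g_k(t_{L+1})$ is the right-hand side of \eqref{eq_constr}.

Take $p_0(x)=f_1((x-z)/(1-z))$ and $p_i=f_{i+1}$ for $i\ge1$. Then $p_i(1)=1$, and $R_k$ is normal with spectrum contained in $\{0\}\cup\{y_j^{(k)}:j\ge1\}$. Finally, $y_j^{(k)}=0$ for $j\le L$, and $|y_j^{(k)}|\le g_k(t_{L+1})$ for $j>L$.
\end{proof}

For $k$ steps of degree $d$ we take $d_i=d$ and $b_i=d-1$, and we denote the resulting quantities by $\Delta_k$ and $w_{k,j}$. Then $N=k(d-1)+1$. The maximum in \eqref{eq_Delta} is attained when the $m_i$ add up to $s$ and differ by at most one, since moving a unit from $m_i$ to $m_l\le m_i-2$ increases the product. Define the weighted geometric mean
\[
G_k=\prod_{j=1}^{N}|y_j|^{\,w_{k,j}/d^k}.
\]

\begin{theorem}\label{thm_step}
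Let $d\ge2$, $k\ge1$ and $z\neq1$.
\begin{itemize}
\item[(a)] If $\sigma(R_0)$ contains $z,x_1,\dots,x_N$, with $|y_1|\le1$ and $0<|y_{j+1}|\le|y_j|/50$, then every scheme of degree $d$ satisfies
\[
\rho(R_k)\ge(G_k/5)^{d^k}.
\]
\item[(b)] If $R_0$ is normal, $\sigma(R_0)\subset\{z,x_1,x_2,\dots\}$ and $\frac13\ge|y_1|\ge|y_2|\ge\cdots$, then some scheme of degree $d$, depending on $k$, satisfies
\[
\|R_k\|\le(3G_k)^{d^k}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $P=p_{k-1}\circ\dots\circ p_0$ and $\epsilon=\rho(R_k)$. By the spectral mapping theorem, $|P|\le\epsilon$ on $\sigma(R_0)$. With $z_0=z$ and $z_{i+1}=p_i(z_i)$, put
\[
f_1(y)=p_0(z+(1-z)y)-z_1,\qquad f_{i+1}(y)=p_i(z_i+y)-z_{i+1}\quad(i\ge1).
\]
These polynomials vanish at $0$, and their composition is $f(y)=P(z+(1-z)y)-P(z)$. Hence $|f(y_j)|\le2\epsilon$ and $\|f\|_1\ge|f(1)|\ge1-\epsilon$. Let $\Pi=(G_k/5)^{d^k}\le1/5$. Lemma~\ref{lem_remez} with $r=1$ gives $2\epsilon\ge5\Pi(1-\epsilon)$, so $\epsilon\ge5\Pi/(2+5\Pi)\ge\Pi$.

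(b) Apply Lemma~\ref{lem_constr} to the interleaved sets
\[
S_i=\{i,\,i+k,\,\dots,\,i+(d-2)k\},\qquad i=1,\dots,k,
\]
whose union is $\{1,\dots,N-1\}$. If $y_N=0$, then $R_k=0$. Otherwise, for $t>t_N$, the numbers $m_i(t)$ add up to $\chi(t)=\#\{j:t_j>t\}$ and differ by at most one. The product in \eqref{eq_constr} therefore equals $\Delta_k(\chi(t))$, and \eqref{eq_Abel} gives $\|R_k\|\le\prod_j t_j^{w_{k,j}}=(3G_k)^{d^k}$.
\end{proof}

We say that $R_0$ has \emph{decay order} $\beta\in[1,\infty)$ at $z\ne1$ if $\sigma(R_0)=\{z,x_1,x_2,\dots\}$, where all these points are distinct, $|x_j-z|$ is nonincreasing with limit zero, and
\[
\lim_{j\to\infty}\frac{\ln|x_{j+1}-z|}{\ln|x_j-z|}=\beta .
\]
The rates $j^{-\alpha}$, $\exp(-j^\alpha)$ and $1/j!$ all have $\beta=1$. For $\beta>1$, the rate $\exp(-\beta^j)$ has decay order $\beta$.

\begin{theorem}\label{thm_order}
If $R_0$ has decay order $\beta$, then every convergent scheme of degree $d$ has order at most $\pi_d(\beta)$. If, in addition, $R_0$ is normal and $\|R_0\|<1$, then some scheme of degree $d$ has order exactly $\pi_d(\beta)$.
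\end{theorem}

\begin{proof}
Put $a_j=\ln(1/|y_j|)$, so that $a_j\to\infty$ and $a_{j+1}/a_j\to\beta$. Fix $\gamma>\gamma'>\beta$. Starting from a large index, extract a subsequence by passing from each chosen term $a$ to the first term that is at least $a+\ln50$. If the starting index is large enough, the new term is at most $\gamma'(a+\ln50)\le\gamma a$. After renumbering, the subsequence satisfies
\begin{equation}\label{eq_subseq}
|y_1|<1,\qquad 0<|y_{j+1}|\le|y_j|/50,\qquad a_j\le a_1\gamma^{j-1}.
\end{equation}
By \eqref{eq_Delta}, $\Delta_k(s)\gamma^s\le\pi_d(\gamma)^k$. Since $w_{k,j}\le\Delta_k(j-1)$, Theorem~\ref{thm_step}(a) gives
\[
\ln\frac1{\rho(R_k)}\le d^k\ln5+\sum_{j=1}^Nw_{k,j}a_j\le\big(\ln5+a_1(k(d-1)+1)\big)\,\pi_d(\gamma)^k .
\]
Taking $k$-th roots and letting $\gamma\to\beta$ proves the first assertion.

Now let $R_0$ be normal with $\|R_0\|<1$, and return to the full sequence $x_j$. The Hyperpower method has order $d$, which is the term $m=0$ of \eqref{eq_pi}. For $1\le m\le d-1$, first perform $h$ Hyperpower steps, so that $\|R_h\|\le1/7$. The normalized eigenvalues
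\[
y_j=\frac{x_j^{d^h}-z^{d^h}}{1-z^{d^h}}
\]
of $R_h$ satisfy $3|y_j|\le\min\{1,C|x_j-z|\}$ for some constant $C$. This bound is nonincreasing in $j$. It therefore remains true when the nonzero $y_j$ are sorted by modulus, and followed by zeros if they are finitely many. Lemma~\ref{lem_constr} with $S_i=\{(i-1)m+1,\dots,im\}$ now gives
\[
\|R_{h+k}\|\le\big(C|x_{km+1}-z|\big)^{(d-m)^k}.
\]
As $(\ln(1/|x_j-z|))^{1/j}\to\beta$, this scheme has order at least $(d-m)\beta^m$. Choosing the best $m$ completes the proof.
\end{proof}

Even without raising the order, accelerators might save more and more iterations as the tolerance decreases. The following series criterion decides this for lacunary spectra.

\begin{theorem}\label{thm_saving}
Let $\sigma(R_0)$ contain $z\ne1$ and an infinite sequence $x_j$ with $|y_1|\le1$ and $0<|y_{j+1}|\le|y_j|/50$. Put
\[
W=\frac1d\sum_{j=1}^\infty\Big(1-\frac1d\Big)^{j-1}\ln\frac1{|y_j|}.
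\]
\begin{itemize}
\item[(a)] If $W<\infty$, every scheme of degree $d$ satisfies $\rho(R_k)\ge(e^{-W}/5)^{d^k}$ for all $k\ge1$. If also $\|R_0\|<1$, then $k+c$ steps of \eqref{eq_HP} give a residual of norm at most $\|R_k\|$, where
\[
c=\left\lceil\log_d\frac{W+\ln5}{\ln(1/\|R_0\|)}\right\rceil .
\]
A sequence with $W<\infty$ exists whenever $R_0$ has decay order $\beta<d/(d-1)$.
\item[(b)] If $W=\infty$, $|y_1|\le1/3$, and $R_0$ is normal with no other spectrum, then some scheme of degree $d$ satisfies $\|R_k\|^{1/d^k}\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Bernoulli's inequality $1-m/d\le(1-1/d)^m$ gives $\Delta_k(s)\le d^k(1-1/d)^s$. Let $\chi(t)=\#\{j:|y_j|>t\}$. By \eqref{eq_Abel} and Tonelli's theorem,
\begin{equation}\label{eq_GW}
\ln\frac1{G_k}=\int_0^1\frac{\Delta_k(\chi(t))}{d^k}\,\frac{dt}t\le\int_0^1\Big(1-\frac1d\Big)^{\chi(t)}\frac{dt}t=W .
\end{equation}
The lower bound follows from Theorem~\ref{thm_step}(a). After $k+c$ Hyperpower steps, the residual norm is at most $\|R_0\|^{d^{k+c}}\le(e^{-W}/5)^{d^k}$. For the last assertion, use \eqref{eq_subseq} with $\beta<\gamma<d/(d-1)$.

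(b) Lemma~\ref{lem_constr} with $S_i=\{i\}$ gives
\[
\frac1{d^k}\ln\frac1{\|R_k\|}\ge\int_{|y_{k+1}|}^{1/3}\Big(1-\frac1d\Big)^{\chi(t)}\frac{dt}t ,
\]
and the right-hand side tends to $W-\ln3=\infty$.
\end{proof}

\begin{remark}\label{rem_memory}
The form \eqref{eq_scheme} is essential in Theorem~\ref{thm_saving}(a), because combining earlier iterates can save an unbounded number of steps. Let $R_0$ be compact and positive semidefinite, with distinct nonzero eigenvalues $1>x_1>x_2>\cdots$, and let $X_i$ be the Newton--Schulz iterates. By Descartes' rule of signs, for each $L$ there is a polynomial $\bar p(x)=\sum_{i=0}^Lc_ix^{2^i}$ with $\bar p(1)=1$ and $\bar p(x_j)=0$ for $j\le L$. For $k\ge L$, the operator $X_k+(\sum_ic_iX_i)R_k$ has residual $\bar p(R_0)R_k$. Its norm is at most $C_L\,x_{L+1}^{2^k}$, and $x_{L+1}$ can be made arbitrarily small.
\end{remark}

\section{Computational efficiency analysis}\label{sec:eff}

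As in \cite{CT}, we count only matrix products. Within a step, we allow products of the forms $AU$, $UV$ and $VV'$. Here $U$ is a linear combination of available matrices of the form $X_kq(R_k)$, and $V,V'$ are linear combinations of $I$ and available polynomials in $R_k$. This covers \eqref{eq_CTM} and the usual factorizations of \eqref{eq_HP}.

With $M\ge2$ such products, the degree is at most $2^{M-2}+1$. Indeed, let $u-1$ and $v$ bound the degrees of the polynomials in the two kinds of matrices. After the first product we may take $u=v=1$. A further product replaces $(u,v)$ by $(u,\max\{u,v\})$, $(u+v,v)$ or $(u,2v)$, so $u+v-1$ at most doubles. Hence $u+v\le2^{M-2}+1$ before the last product, and $u\le2^{M-2}+1$ after it. For $M=4$, every step of degree five is available, in the form
\[
X_{k+1}=X_k\big(c_0I+c_1R_k+R_k^2(c_2I+c_3R_k+c_4R_k^2)\big).
\]

\begin{corollary}\label{cor_six}
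Let $R_0$ be normal, with $\|R_0\|<1$ and decay order $\beta$. The best order attainable with four such products per step is
\[
\max\{5,\ 4\beta,\ 3\beta^2,\ 2\beta^3,\ \beta^4\}.
\]
It equals five for $\beta\le5/4$, and it is at least six if and only if $\beta\ge\sqrt2$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm_order} with $d=5$. The last four terms increase strictly with $\beta$. Their maximum is $5$ at $\beta=5/4$ and $6$ at $\beta=\sqrt2$.
\end{proof}

Thus, for $\beta\le5/4$, the best Ostrowski index $p^{1/M}$ with $M=4$ is $5^{1/4}\approx1.495$, and constant coefficients attain it. The value $6^{1/4}\approx1.565$ stated in \cite{CT} requires $\beta\ge\sqrt2$.

At this threshold, an optimal method has norm-type accelerators. Let $R_0$ be compact and positive semidefinite, with $\|R_0\|\le1/2$. Let $\lambda_j=\lambda_j(R_k)$ be the eigenvalues of $R_k$ in nonincreasing order, counted with multiplicity. Then $\lambda_1$ is the spectral norm and $\lambda_1+\lambda_2$ is a Ky Fan norm. With $\theta_k=1/((1-\lambda_1)(1-\lambda_2))$, set
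\begin{equation}\label{eq_six}
X_{k+1}=X_k\Big(I+R_k+R_k^2\big(I+(1-\theta_k\lambda_1\lambda_2)R_k+\theta_kR_k^2\big)\Big).
\end{equation}
The residual polynomial is $p_k(x)=\theta_kx^3(x-\lambda_1)(x-\lambda_2)$, and $0\le p_k(x)\le x^3$ on $[0,\lambda_2]$. Hence $R_{k+1}$ is again positive semidefinite, and $\lambda_j(R_{k+1})\le\lambda_{j+2}(R_k)^3$. It follows that $\|R_k\|\le\lambda_{2k+1}(R_0)^{3^k}$. In particular,
\[
\lambda_j(R_0)=2^{-2^{(j-1)/2}}\ \text{ for all } j\qquad\Longrightarrow\qquad\|R_k\|\le\|R_0\|^{6^k}.
\]
These two norms cost more than the Frobenius norm, so we offer \eqref{eq_six} as an extremal example and not as a practical method.

The family \eqref{eq_CTM} needs much faster decay to reach order six.

\begin{theorem}\label{thm_CTM}
Let $R_0$ have decay order $\beta$ at $z=0$. For any scalars $\nu_k$ that make \eqref{eq_CTM} converge, its order is at most $\max\{4,2\beta\}$. If $R_0$ is Hermitian and $\|R_0\|<1$, some choice of $\nu_k$ attains this order.
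\end{theorem}

\begin{proof}
Each step is the composition of $y^2$ and $y((1+\nu_k)y-\nu_k)$. Apply Lemma~\ref{lem_remez} to these $2k$ factors, with $(d_i,b_i)$ alternating between $(2,0)$ and $(2,1)$. Then $D=4^k$, $N=k+1$, and $\Delta(s)=4^k2^{-s}$ for $s\le k$. Using $r=1$, $f(1)=1$ and the points \eqref{eq_subseq}, we obtain
\[
\ln\frac1{\rho(R_k)}\le4^k\ln5+a_1\sum_{s=0}^k4^k\Big(\frac\gamma2\Big)^s\le\big(\ln5+a_1(k+1)\big)\max\{4,2\gamma\}^k .
\]
Letting $\gamma\to\beta$ gives the upper bound.

The choice $\nu_k=0$ has order four. To obtain order $2\beta$, use $\nu_k=0$ until $\|R_h\|\le1/2$, and $\nu_k=\|R_k\|^2/(1-\|R_k\|^2)$ afterwards. Then
\[
p_k(x)=x^2\,\frac{x^2-\|R_k\|^2}{1-\|R_k\|^2}
\]
annihilates the eigenvalues of largest modulus, and $|p_k(x)|\le x^2$ at the others. Hence $\|R_{h+k}\|\le|x_{k+1}|^{2^k}$.
\end{proof}

Table~\ref{tab_orders} compares the optimal orders.

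\begin{table}[ht]
\centering
\caption{Optimal order for a Hermitian residual with $\|R_0\|<1$ and decay order $\beta$ at $z=0$}\label{tab_orders}
\begin{tabular}{lccccc}
\hline
Family & Products & $\beta=1$ & $\beta=\sqrt2$ & $\beta=2$ & $\beta=3$\\
\hline
Degree 2 & 2 & 2 & 2 & 2 & 3\\
Degree 3 & 3 & 3 & 3 & 4 & 9\\
Family \eqref{eq_CTM} & 4 & 4 & 4 & 4 & 6\\
Degree 5 & 4 & 5 & 6 & 16 & 81\\
\hline
\end{tabular}
\end{table}

\section{Stability analysis}\label{sec:stab}

The lower bounds allow arbitrary coefficients, so errors in the accelerators do not affect them. The gain in order, on the other hand, relies on cancellation and is fragile.

\begin{theorem}\label{thm_stab}
Let $\rho(R_0)>0$. Suppose that at each step an arbitrary rule proposes $d$ zeros $u_l$ with $|u_l|<1$, and that the step is carried out with
\[
p_k(x)=\prod_{l=1}^d\frac{x-\tilde u_l}{1-\tilde u_l},\qquad\tilde u_l\in\{u_l,\,(1-\eta_k)u_l\},\quad0<\eta_k\le1 .
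\]
The errors can be chosen so that, if the scheme converges, its order is at most
\[
\max\Big\{d,\ \limsup_{k\to\infty}\big(\ln(6/\eta_k)\big)^{1/k}\Big\}.
\]
\end{theorem}

\begin{proof}
Take $x\in\sigma(R_k)$ with $|x|=\rho(R_k)$, and let $\tilde u_l$ be the admissible value farther from $x$. Then $|x-\tilde u_l|\ge\eta_k|\tilde u_l|/2$, so that
\[
|x|\le|x-\tilde u_l|+|\tilde u_l|\le\frac3{\eta_k}|x-\tilde u_l| .
\]
Since $|1-\tilde u_l|\le2$, we get $\rho(R_{k+1})\ge(\eta_k\rho(R_k)/6)^d$. Therefore
\[
\ln\frac1{\rho(R_k)}\le d^k\ln\frac1{\rho(R_0)}+\sum_{i<k}d^{k-i}\ln\frac6{\eta_i},
\]
and the claim follows by taking $k$-th roots.
\end{proof}

In particular, with zeros of fixed relative accuracy, no such rule can guarantee an order above $d$, in any dimension.

\section{Examples}\label{sec:ex}

We first give a matrix on which accelerators gain very little until the step at which they can finish the computation.

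\begin{corollary}\label{cor_matrix}
Let $n\ge2$, $0<\tau\le1/3$ and
\[
R_0=\operatorname{diag}(\tau,\ \tau/50,\ \dots,\ \tau/50^{n-2},\ 0)\in\mathbb R^{n\times n}.
\]
For $1\le k<(n-1)/(d-1)$, every scheme of degree $d$ satisfies
\[
\rho(R_k)\ge\Big(\frac{\tau}{5\cdot50^{d-1}}\Big)^{d^k}.
\]
For $k\ge(n-1)/(d-1)$, some scheme of degree $d$ has $R_k=0$.
\end{corollary}

\begin{proof}
Take $z=0$. In the first case $N\le n-1$, so Theorem~\ref{thm_step}(a) applies. Inequality \eqref{eq_GW} for the infinite sequence $\tau\,50^{1-j}$ gives $\ln(1/G_k)\le\ln(1/\tau)+(d-1)\ln50$. In the second case, put $x_j=0$ for $j\ge n$. Then $y_N=0$, and Theorem~\ref{thm_step}(b) gives $R_k=0$.
\end{proof}

For instance, let $n=1000$, $d=5$ and $\tau=1/3$. Since $15\cdot50^4<3^{25}$, no scheme of degree five is more than two iterations ahead of \eqref{eq_HP} during the first $249$ steps. Yet one of them returns $A^{-1}$ at step $250$. Taking instead $k=1$ and $\tau\to0$ shows that, for $n\ge d+1$, no accelerator gives a local estimate $\|R_1\|\le C\|R_0\|^p$ with $p>d$.

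\subsection{Application to digital image restoration}

The application in \cite{CT} inverts a Tikhonov-regularized Gaussian blur. Its continuous form is $A=K^2+\delta I$ on $L^2(-1,1)$, where $\delta>0$ and
\[
(Kv)(s)=\int_{-1}^1\exp\Big(-\frac{(s-t)^2}{2\varsigma^2}\Big)v(t)\,dt,\qquad\varsigma>0 .
\]
We take an initial estimate of the same kind as there, $X_0=\alpha A$ with $0<\alpha\le\|A\|^{-2}$.

\begin{corollary}\label{cor_blur}
For this problem, no scheme of degree $d$ has order greater than $d$. Moreover, there is a constant $c=c(d,\varsigma,\delta,\alpha)$ such that, for all $k\ge1$, the residual norm after $k+c$ steps of \eqref{eq_HP} is at most that after $k$ steps of any scheme of degree $d$.
\end{corollary}

\begin{proof}
Expanding $\exp(st/\varsigma^2)$ in powers gives
\[
K=\sum_{l\ge0}c_l\langle\cdot,\phi_l\rangle\phi_l,\qquad\phi_l(s)=s^le^{-s^2/(2\varsigma^2)},\qquad c_l=\frac{\varsigma^{-2l}}{l!}.
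\]
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K$, and let $C$ denote constants that depend only on $\varsigma$. Since $\|\phi_l\|^2\le2$, the min-max principle gives $\mu_{j+1}\le2\sum_{l\ge j}c_l\le C^j/j!$. It also gives $\mu_j\ge\kappa_j\min_{l<j}c_l$, where $\kappa_j$ is the least eigenvalue of the Gram matrix of $\phi_0,\dots,\phi_{j-1}$. Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree less than $j$ are at most $C^j$ times its $L^2$ norm. Hence $\kappa_j\ge C^{-j}$, and
\[
\ln(1/\mu_j)=j\ln j+O(j).
\]

The spectrum of $R_0=I-\alpha A^2$ consists of $z=1-\alpha\delta^2$ and the points $x_j$ with $z-x_j=\alpha\mu_j^2(2\delta+\mu_j^2)$. After any repetitions are deleted, this sequence has decay order one. Since $\|R_0\|=z<1$, Theorems~\ref{thm_order} and~\ref{thm_saving}(a) apply.
\end{proof}

This does not conflict with the timings reported in \cite{CT}. The constant $c$ includes the initial phase, in which $\|R_k\|$ is close to one and variable coefficients are known to help \cite{PS}. A likely reason for the good performance of CTM is that $p_k'(1)=4+2\nu_k$, which for $\nu_k\approx1$ is close to the slope of $x^6$ at $x=1$.

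\section{Conclusions}\label{sec:concl}

For a normal residual of norm less than one and decay order $\beta$, the best order of a scheme of degree $d$ is $\max_{0\le m<d}(d-m)\beta^m$. Each eigenvalue annihilated in a step uses up one unit of degree for all the smaller ones. This exchange raises the order only when $\beta>d/(d-1)$, and for $\beta<d/(d-1)$ even full knowledge of the spectrum saves only a bounded number of iterations. Order six with four products, the goal of \cite{CT}, is attainable in this class exactly when $\beta\ge\sqrt2$.

Two questions remain open. Our optimal schemes use exact eigenvalues, and we do not know whether Frobenius norms alone can raise the order on an infinite spectrum. We also do not know the optimal order of methods that combine earlier iterates, which by Remark~\ref{rem_memory} are not subject to the bounded saving.

\end{document}
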